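\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\cube}{\{0,1\}^n}
\newcommand{\NN}{\operatorname{NN}}
\newcommand{\kNN}{k\text{-}\operatorname{NN}}
\newcommand{\dist}{d_H}
\newcommand{\rng}[1]{\langle #1\rangle}
\newcommand{\e}{\mathrm e}

\title{Exact Asymptotics for $k$-Nearest-Neighbour\\
Representations of Boolean Functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine, with its leading constant, the number of real prototypes that a
$k$-nearest-neighbour rule needs in order to represent a Boolean function of
$n$ variables. For the hardest function, and for almost every function, this
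number is asymptotic to $\max\{k,\,2^n/(n\log_2(kn))\}$, simultaneously for
all $k$. This replaces Anthony's almost-all lower bound $2^{n-1}/n^2$ by an
asymptotic equality for each number of voting neighbours.

We also determine the saving when the rule may err on a fixed proportion
$\theta<1/2$ of the cube: the second term of the maximum is multiplied by
$1-H_2(\theta)$, where $H_2$ is the binary entropy. In all cases the relative
error is $O(\log\log n/\log n)$, uniformly in $k$.
\end{abstract}

\tableofcontents

\section{Introduction}

In a $k$-nearest-neighbour representation of a Boolean function $f$, labelled
prototypes are placed in $\mathbb R^n$ so that, at each point of $\cube$, a
majority vote among the $k$ closest returns the value of $f$. The least
possible number of prototypes is written $\kNN(f)$, or $\NN(f)$ when $k=1$.
We ask how large this number is for a typical function, and exactly how much
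is gained by letting more neighbours vote.

Hajnal, Liu, and Tur\'an \cite[Theorems~5 and~8]{HLT22} showed that
$\NN(f)\leq(1+o(1))2^{n+2}/n$ for every $f$, and that almost every $f$ has
$\kNN(f)>2^{n/2}/n$ for all $k$. Anthony \cite[Theorem~3.5]{Anthony26} raised
the lower bound to $2^{n-1}/n^2$ by counting sign patterns of polynomials, and
asked for the remaining gap to be reduced. Neither lower bound depends on $k$.
DiCicco, Podolskii, and Reichman \cite{DPR25} showed that $k$ matters greatly
for particular functions. A similar gap for exact covers of subsets of the
cube by hyperplanes was recently closed, up to a constant factor, by Johnston
\cite{Johnston26}.

We prove (Theorem~\ref{thm:main}) that almost every $f$ satisfies,
simultaneously for all $k\geq1$,
\[
 \kNN(f)=\left(1+O\!\left(\frac{\log\log n}{\log n}\right)\right)
 \max\left\{k,\ \frac{2^n}{n\log_2(kn)}\right\},
\]
and that the upper bound holds for every $f$. Thus, for fixed $\alpha>0$,
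voting among $n^\alpha$ neighbours saves a factor asymptotic to $1+\alpha$ over
the single-neighbour rule. For $0<\alpha<1$, voting among $2^{\alpha n}$
neighbours requires $(1+o(1))2^n/(\alpha n^2)$ prototypes. If errors are
permitted on a proportion $\theta<1/2$ of the cube, the same formula holds with
$2^n$ replaced by $(1-H_2(\theta))2^n$. In other words, one prototype can store
asymptotically $n\log_2(kn)$ bits, and these bits can be used at Shannon's
optimal rate for lossy compression.

The lower bound adapts Chow's argument for threshold functions \cite{Chow61}.
The sets of points at which the various prototypes vote are determined by their
sizes and their vector sums. For $k=1$, the underlying optimality property is
familiar from the theory of power diagrams \cite{AHA98}.

Most of the work lies in the upper bound. As in Lupanov's method of circuit
synthesis (see \cite[Chapter~1]{Jukna12}), we cut the table of $f$ into blocks
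and let one prototype serve many blocks with the same pattern. To obtain the
constant one, each prototype must serve $(1-o(1))n$ blocks, each carrying
$(1-o(1))\log_2(kn)$ bits. It also votes at many points that it does not
serve, and those votes must be cancelled at almost no cost. For
$k\leq2^{n^{1/4}}$, the blocks served by a prototype lie along a monotone
lattice path. Here we use a periodic version of the lifting of the staircase
triangulation, the lifting by which Castillo and Ferroni \cite{CF26} obtain
$0/1$-polytopes with many facets. For larger $k$, the blocks lie on a
hyperplane spanned by random points, and we orient the hyperplanes so that the
unwanted votes cancel one another. This part uses a variant of a theorem of
Odlyzko \cite{Odlyzko88}, and it combines linear forms on disjoint sets of
coordinates at different scales, as Johnston does.

Section~\ref{sec:definitions} fixes notation, and Section~\ref{sec:counting}
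states the theorem and proves the lower bound. Section~\ref{sec:reductions}
reduces the upper bound to one proposition, which is proved in
Sections~\ref{sec:chains} and~\ref{sec:hyperplanes}.
Section~\ref{sec:open} lists some open problems.

\section{Definitions, notation, and affine rules}
\label{sec:definitions}

We use the conventions of \cite{Anthony26,HLT22}. Prototypes are distinct
points of $\mathbb R^n$, each labelled positive or negative, and distance is
Euclidean. For $k\geq2$, the $k$ prototypes closest to a cube point must be
strictly closer than all the others, and the value there is $1$ precisely when
at least half of them are positive. For $k=1$, several prototypes may be
closest if they share a label. For $0\leq\theta<1/2$, let $\kNN_\theta(f)$ be
the minimum of $\kNN(g)$ over the functions $g$ that differ from $f$ on at most
$\theta2^n$ points. Thus $\kNN_0=\kNN$.

Write $[m]=\{1,\ldots,m\}$ and $\rng m=\{0,\ldots,m-1\}$, and let $\dist$ be
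Hamming distance. Throughout, $\theta$ is fixed, $n$ is sufficiently large, and
\[
 \rho=1-H_2(\theta),\qquad \eta=\frac{\log_2\log_2n}{\log_2n},
\]
where $H_2$ is the binary entropy function. We let $\ell$ be the power of two
with $\log_2n\leq\ell<2\log_2n$. Implicit constants depend only on $\theta$. A
quantity is \emph{negligible} if it is $n^{-\omega(1)}$, uniformly in $f$ and
$k$. The letter $\Lambda$ denotes a number large enough to dominate the
finitely many quantities chosen before it. We use the standard Chernoff and
Hoeffding bounds freely.

It is convenient to replace prototypes by affine functions, as in
\cite{DPR25,HLT22}. A \emph{$k$-rule} is a list of at least $k$ affine
functions, each with a sign $\pm1$, such that at every cube point the $k$
largest values strictly exceed the rest. It computes the value $1$ where the
signs of these $k$ members have non-negative sum, and $0$ elsewhere.

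\begin{lemma}\label{lem:rules}
A function with a $k$-nearest-neighbour representation of size $m$ is computed
by a $k$-rule with $m$ members. Conversely, if $f$ is computed by a $k$-rule
with $m$ members whose gradients do not span $\mathbb R^n$, then
$\kNN(f)\leq m$.
\end{lemma}

\begin{proof}
Replace each prototype $p$ by $2p\cdot x-\lVert p\rVert^2$. When $k=1$, break
ties by adding small distinct constants.

Conversely, write the members as $\lambda_i(x)=2w_i\cdot x+b_i$, with every
$w_i$ orthogonal to a unit vector $v$. After a small perturbation the $b_i$ are
distinct. Put $p_i=w_i+t_iv$, where
$t_i=(\Lambda^2-b_i-\lVert w_i\rVert^2)^{1/2}$. These points have distinct
norms, and
\[
 -\lVert x-p_i\rVert^2=\lambda_i(x)+2(t_i-\Lambda)\,v\cdot x
 +\bigl(2\Lambda\,v\cdot x-\Lambda^2-\lVert x\rVert^2\bigr).
\]
The last bracket is independent of $i$, and $t_i-\Lambda\to0$ as
$\Lambda\to\infty$. For large $\Lambda$, the $k$ largest members therefore
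correspond to the $k$ closest prototypes, with strict separation.
\end{proof}

\section{The asymptotic formula and the counting bound}
\label{sec:counting}

Put
\[
 \Psi(n,k)=\max\left\{k,\ \frac{(1-H_2(\theta))\,2^n}{n\log_2(kn)}\right\}.
\]

\begin{theorem}[Exact asymptotics for every $k$]\label{thm:main}
Fix $0\leq\theta<1/2$.
\begin{enumerate}
 \item The proportion of $n$-variable Boolean functions $f$ that satisfy
 $\kNN_\theta(f)\geq(1-2\eta)\Psi(n,k)$ for all $k\geq1$ tends to one as
 $n\to\infty$.
 \item There is a constant $C$, depending only on $\theta$, such that for all
 sufficiently large $n$, every $n$-variable Boolean function $f$ satisfies
 $\kNN_\theta(f)\leq(1+C\eta)\Psi(n,k)$ for all $k\geq1$.
\end{enumerate}
\end{theorem}

In particular, the best constant in a bound of the form given in
\cite[Theorem~3.5]{Anthony26} is $1$.

\begin{corollary}
For the hardest $f$, and for almost every $f$,
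\[
 \min_k\kNN_\theta(f)=(1+O(\eta))\,(1-H_2(\theta))\frac{2^n}{n^2}.
\]
\end{corollary}

\begin{proof}
Considering $k\leq2^n/n$ and $k>2^n/n$ separately gives
$\Psi(n,k)\geq\rho2^n/n^2$. For $k=\lfloor2^n/n^3\rfloor$, equality holds up to
a factor $1+O(\log n/n)$.
\end{proof}

\begin{lemma}\label{lem:count}
The number of functions on $\cube$ computed by $k$-rules with at most $m$
members is at most $(2\e)^m(1+k2^n/m)^{(n+1)m}$.
\end{lemma}

\begin{proof}
By adding very negative constants, we may assume that there are exactly $m$
members $\lambda_1,\ldots,\lambda_m$. Let $I(x)$ be the set of indices of the
$k$ largest values at $x$, and put $C_i=\{x:i\in I(x)\}$. We claim that the
sizes $c_i=|C_i|$ and the sums $\sum_{x\in C_i}x$ determine $I$. If an
assignment $I'$ of $k$-sets has the same sizes and sums, then, because each
$\lambda_i$ is affine,
\[
 \sum_x\sum_{i\in I'(x)}\lambda_i(x)=\sum_x\sum_{i\in I(x)}\lambda_i(x).
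\]
At each $x$, the set $I(x)$ is the unique $k$-set maximising the inner sum.
Hence $I'=I$.

Since $\sum_ic_i=k2^n$, there are at most
$\binom{k2^n+m}m\leq\e^m(1+k2^n/m)^m$ choices for the sizes. Given these, there
are at most $\prod_i(c_i+1)^n\leq(1+k2^n/m)^{nm}$ choices for the sums, by the
inequality of arithmetic and geometric means. There are $2^m$ choices of signs.
\end{proof}

\begin{proof}[Proof of Part 1 of Theorem~\ref{thm:main}]
Every representation has at least $k$ prototypes. We therefore need consider
only the second term of $\Psi$, and only $k\leq2^n$. Put
$m=\lfloor(1-2\eta)\rho2^n/(n\log_2(kn))\rfloor$. Then
\[
 \log_2(1+k2^n/m)\leq\log_2(kn)+\log_2\log_2(kn)+O(1)
 \leq(1+\eta+o(\eta))\log_2(kn).
\]
By Lemmas~\ref{lem:rules} and~\ref{lem:count}, at most
$2^{(1-\eta/2)\rho2^n}$ functions $g$ have $\kNN(g)\leq m$. Each is within
distance $\theta2^n$ of at most $2^{(1-\rho)2^n}$ functions. Summing over $k$,
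the proportion of exceptional functions is at most $2^{n-\rho\eta2^{n-1}}$,
which tends to zero.
\end{proof}

\section{Structural reductions}
\label{sec:reductions}

\subsection{Caps and schemes}

By a \emph{simplex} we mean a finite affinely independent set, and by a
\emph{grid} a Cartesian product of simplices. A simplex with $s$ points
contributes $s-1$ to the dimension. The affine functions on a grid are exactly
the sums of arbitrary functions of the individual coordinates. A grid is
\emph{dyadic} if the size of each factor is a power of two; Boolean cubes are
examples.

Given a grid $X$ and a function $F:X\to\mathbb R$, an \emph{$F$-cap} is a set
$\{x\in X:\lambda(x)>F(x)\}$ with $\lambda$ affine. For any $F$, every set
defined by fixing some coordinates is a cap, and so is its complement. In
particular, $X$ and all singletons are caps.

A \emph{scheme} on $X$ is a random pair $(F,J)$, with finitely many possible
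values, where $F:X\to\mathbb R$ and $J:X\to\mathbb Z$. It has \emph{depth} $K$
and \emph{spread} $U$ if $K-U\leq J\leq K$ always, where $K$ is a non-negative
integer. The \emph{cost} of $f:X\to\{0,1\}$ is the least number of $F$-caps,
with repetition allowed, whose indicators sum to $J+g$ for some
$g:X\to\{0,1\}$ that differs from $f$ on at most $\theta|X|$ points. The scheme
has \emph{rate} $R$ if every $f$ has expected cost at most $|X|/R$.

The function $J$ records the unwanted votes. Since $F$ and $J$ do not depend on
$f$, the prototypes that implement $F$ and cancel $J$ can be shared among many
subcubes.

\begin{lemma}\label{lem:sharing}
Suppose that a dyadic grid $X$ of dimension at most $N$ has a scheme of depth
$K$, spread $U$, and rate $R$. Then every Boolean function $f$ on
$\{0,1\}^q\times\{0,1\}^N$ differs on at most $\theta2^{q+N}$ points from a
function computed by a $(2K+1)$-rule with at most $2^{q+N}/R+U2^N$ positive
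members and exactly $K+2^N$ negative members.
\end{lemma}

\begin{proof}
If $s$ is a power of two, the Hamming code partitions $\{0,1\}^{s-1}$ into
balls of radius one, each a simplex with $s$ points. Take a product of such
codes, one for each factor of $X$, and allow all words on the unused
coordinates. Every $x\in\{0,1\}^N$ then has a unique nearest codeword $c(x)$,
and each cell $\{x:c(x)=c\}$ is an affine copy of $X$.

For each $u_0\in\{0,1\}^q$ and each codeword $c$, restricting $f$ gives a
function on $X$. Fix a value of $(F,J)$ for which these functions have total
cost at most $2^{q+N}/R$. Transfer $F$ and $J$ to every cell, let $g$ be the
resulting approximation to $f$, and put $F^*(x)=F(x)-\Lambda\dist(x,c(x))$.

For each cap belonging to $(u_0,c)$, choose its affine function $\lambda$ never
to equal $F$ on the cell, extend it to $\mathbb R^N$, and take the positive
member
\[
 \lambda(x)-\Lambda\dist(x,c)-\Lambda\dist(u,u_0).
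\]
At $(u,x)$, exactly $J(x)+g(u,x)$ of these members exceed $F^*(x)$, and the rest
are below it. Now choose $\Lambda'$ much larger than $\Lambda$. For every
$x_0\in\{0,1\}^N$, add one negative member $F^*(x_0)-\Lambda'\dist(x,x_0)$ and
$K-J(x_0)$ positive members $F^*(x_0)+1-\Lambda'\dist(x,x_0)$. Finally, add $K$
negative members equal to the constant $\Lambda'$.

At $(u,x)$ there are now $K+g(u,x)$ positive and $K$ negative members above
$F^*(x)$. Exactly one member equals $F^*(x)$, and it is negative. So the $2K+1$
largest values are separated from the rest, and their signs sum to
$2g(u,x)-1$.
\end{proof}

\begin{proposition}\label{prop:schemes}
For $1\leq k\leq2^n$, some dyadic grid of dimension at most $n$ has a scheme of
depth at most $(k-1)/2$, spread at most $2^{\sqrt n}$, and rate
$(1-O(\eta))\,n\log_2(kn)/\rho$.
\end{proposition}

We first deduce the upper bound from this proposition.

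\begin{proof}[Proof of Part 2 of Theorem~\ref{thm:main}]
Put $q=\lceil n/\log_2n\rceil$ and $N=n-2q-2$. Apply
Proposition~\ref{prop:schemes} with $N$ and $\min\{k,2^N\}$ in place of $n$ and
$k$. The resulting depth $K$ and rate $R$ satisfy
\[
 k_0:=2K+1\leq\min\{k,2^N\},\qquad R=O(n^2),\qquad
 2^n/R\leq(1+O(\eta))\Psi(n,k).
\]
By Lemma~\ref{lem:sharing}, every function of $q+N$ variables is approximated,
with error proportion at most $\theta$, by a $k_0$-rule with
$(1+O(1/n))2^{q+N}/R$ members. Padding with very negative constants, we may
make the number of members of each sign independent of the function. Since
$k_0$ is odd, we may also interchange these two numbers, by starting from the
complementary function and reversing all signs.

Next introduce two further variables, and write $v=x_1+2x_2$. For a function of
$q+N+2$ variables, take a rule for each restriction $v=v_0\in\{0,1,2,3\}$, with
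the two numbers interchanged for $v_0=2,3$. Add $\Lambda(2v_0v-v_0^2)$ to each
member of the rule for $v_0$. This term is uniquely largest when $v_0=v$, so
the four rules combine into one $k_0$-rule. It has $m_0$ members, half of each
sign, where $2^qm_0=(1+O(1/n))2^n/R$.

Now let $u$ denote the remaining $q$ variables, and let $\bar u\in\rng{2^q}$ be
the integer with binary digits $u$. Take such a rule for each restriction
$u=u_0$ of $f$, and put $j=\min\{2^q,\lfloor(k-k_0)/m_0\rfloor\}$. To each
member of the rule for $u_0$, add $\Lambda\dist(u,u_0)$ if $\bar u_0<j$, and
subtract it otherwise. Include $m_0$ further members equal to
$\Lambda(j-\tfrac12-\bar u)$, half of each sign. At every point, exactly $jm_0$
members are now very large, and their signs sum to zero. The members of the
rule for the current value of $u$ are unchanged, and all others are very
negative.

Finally, include $k-k_0-jm_0$ members equal to $\Lambda$, with signs summing to
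$0$ or $-1$. The sum of $k_0$ signs is odd, so adding $0$ or $-1$ does not
affect whether it is non-negative. We obtain a $k$-rule that differs from $f$
on at most $\theta2^n$ points. Its size is
\[
 (2^q+1)m_0+k-k_0-jm_0\leq\max\{k,2^qm_0\}+2m_0
 \leq(1+O(\eta))\Psi(n,k).
\]
Every member depends on $x_1,x_2$ only through $v$, so Lemma~\ref{lem:rules}
applies.
\end{proof}

\subsection{Panels and colours}
\label{subsec:panels}

The permitted errors enter only through the following standard fact about
covering codes; compare \cite{Cohen83}.

\begin{lemma}\label{lem:code}
For every large $h$ there are an integer $L$ with $h\leq L\leq h/\rho$ and
$L=h/\rho-O(\log h)$, a set $\mathcal A\subseteq\{0,1\}^L$ of size $2^h$, and a
map $\Phi:\{0,1\}^L\to\mathcal A$ with fibres of equal size, such that
$\dist(x,\Phi(x))\leq\theta(L-1)$ for all $x$.
\end{lemma}

\begin{proof}
For $\theta=0$, take $L=h$ and the identity map. Otherwise take
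$L=\lfloor h/\rho-C\log_2h\rfloor$. A ball of radius $\theta(L-1)$ has density
$2^{-\rho L-O(\log L)}$, which is at least $L2^{-h}$ for large $C$. If the
balls around a linear code leave uncovered a set $Y$ of density $u$, adjoining
a generator $v$ leaves $Y\cap(Y+v)$, whose average density is $u^2$. After $h$
such steps from the zero code, the uncovered density can be made at most
$(1-L2^{-h})^{2^h}<2^{-L}$, and hence zero. Enlarge the code to dimension $h$
if necessary, and let $\Phi$ subtract from each word a fixed word of least
weight in its coset.
\end{proof}

We call the elements of $\mathcal A$ \emph{colours}. We shall always have
$h\geq\ell/4$ and $L\leq n$, so that $L=(1-O(\eta))h/\rho$.

Let $S\geq L^2$ be a power of two, put $B=\lceil S/L\rceil$, and let $W$ be $B$
times a power of two. The \emph{panel} is $P=[L]\times\rng W$. We make it a
grid by recording $(y,w)$ as the point $(y,w\bmod B)$ of a simplex of size
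$LB$, together with the binary digits of $\lfloor w/B\rfloor$. Then $w$ is an
affine function on $P$, and so is every function of $(y,w\bmod B)$.

A \emph{mask} $\mu$ is a uniformly random $\{0,1\}$-valued function of
$(y,w\bmod B)$. The \emph{rows} of $P$ are the sets $\{y\}\times\rng W$, and a
\emph{column} is any set with one point in each row. Given $f:P\to\{0,1\}$, the
colour of a column is the image under $\Phi$ of the word formed by the values
of $f\oplus\mu$ on it. For a colour $A$, the function
\[
 g_A(y,w)=A_y\oplus\mu(y,w)
\]
is affine on $P$. On a column of colour $A$, it differs from $f$ in at most
$\theta(L-1)$ places.

Each of our grids will have the form $X=X'\times P$, with $X'$ dyadic. We use
one mask for all copies of $P$, partition each copy into columns, and let $g$
equal $g_A$ on each column of colour $A$. Thus $g$ differs from $f$ on at most
$\theta(1-1/L)|X|$ points. To make $X$ dyadic, delete $LB-S<L$ points from the
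simplex of size $LB$. This retains a proportion at least $1-1/B\geq1-1/L$ of
$X$. Extending functions by zero and restricting $F$, $J$, and the caps, we get
a scheme on the smaller grid. Its error proportion is still at most $\theta$,
and its rate loses only a factor $1-O(1/\ell)$. We may therefore work with $X$
itself.

A \emph{shuffle} is a random map $\pi:P\to\rng W$ whose restrictions to the
rows are independent uniform bijections. It partitions $P$ into the columns
$\pi^{-1}(t)$.

\begin{lemma}\label{lem:shuffle}
Suppose that $B\geq\ell^4L^2$, and fix $f:P\to\{0,1\}$. Let $N_A$ be the number
of columns of colour $A$ after a shuffle. For all masks outside a set of
negligible probability, the following holds conditionally on the mask. The
$N_A$ can be coupled with variables $N'_A$, each Poisson with mean
$\delta=(1+5/\ell)W2^{-h}$, so that the event that $N_A>N'_A$ for some $A$ has
negligible probability.
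\end{lemma}

\begin{proof}
Put $\gamma=1/(\ell L)$, so that $\gamma^2W\geq\gamma^2B\geq\ell^2$. The
proportion of zeros in a row of $f\oplus\mu$ is the average of $B$ independent
$[0,1]$-valued variables of mean $1/2$. Except with negligible probability, it
is therefore within $\gamma$ of $1/2$ in every row. Fix such a mask.

The shuffled rows may be generated by taking independent uniform variables
$\xi_{y,t}\in[0,1]$ and placing the zeros of row $y$ at the positions $t$ with
the smallest $\xi_{y,t}$. By Hoeffding's bound, except with negligible
probability, every zero has $\xi_{y,t}\leq1/2+2\gamma$ and every one has
$\xi_{y,t}\geq1/2-2\gamma$. In that event, column $t$ can have colour $A$ only
if $(\xi_{y,t})_y$ lies in a fixed union of $2^{L-h}$ boxes, of volume at most
\[
 2^{L-h}(1/2+2\gamma)^L\leq\e^{4/\ell}2^{-h}\leq1-\e^{-\delta/W}.
\]
The indicators of these $W$ conditions are independent, and each is
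stochastically dominated by a Poisson variable of mean $\delta/W$.
\end{proof}

\section{Small and moderate $k$: lattice chains}
\label{sec:chains}

In this section, put
\[
 s=\ell^4,\qquad V=2^{3\ell},\qquad r=\lfloor(1-2/\ell)n/s\rfloor,
 \qquad\Gamma=\rng V^r.
\]
We make $\Gamma$ a dyadic grid by recording each coordinate $\zeta_j$ as its
residue modulo $s$, a point of a simplex, together with the binary digits of
$\lfloor\zeta_j/s\rfloor$. Its dimension is at most
$r(s+3\ell)\leq n-n/\ell$. Each $\zeta_j$ is affine on $\Gamma$, and so is
every $s$-periodic function of $\zeta_j$. The \emph{level} of
$\zeta\in\mathbb Z^r$ is $|\zeta|=\sum_j\zeta_j$. A \emph{short chain} is a
non-empty subset of $\Gamma$ that is totally ordered coordinatewise and on
which each coordinate varies by less than $s$.

\subsection{Exposing and packing chains}

\begin{lemma}\label{lem:expose}
There is a function $F_0:\Gamma\to\mathbb R$ such that every short chain $C$
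has an affine function $\lambda_C\leq F_0$ with equality exactly on $C$.
Moreover, every real function on $C$ extends to an affine function on $\Gamma$.
\end{lemma}

\begin{proof}
The chain lies in a box $Q=c+\rng s^r\subseteq\mathbb Z^r$. Extend it to a
maximal chain $c=\zeta^0<\zeta^1<\cdots$ of $Q$. If step $i$ raises coordinate
$j$ to the value $a$, let $\chi_i$ be the $s$-periodic function of $\zeta_j$
that agrees on $Q$ with the indicator of $\zeta_j\geq a$. Then
$\chi_i(\zeta^m)=1$ exactly when $i\leq m$. The $\chi_i$ and the constants thus
interpolate any function on the maximal chain, proving the second assertion.

At a point $\zeta\in Q$, exactly $m=|\zeta|-|c|$ of the $\chi_i$ equal one.
Since $1+3+\cdots+(2m-1)=m^2$, the function
\[
 \psi(\zeta)=\sum_i(2i-1)\chi_i(\zeta)-(|\zeta|-|c|)^2
\]
is non-negative on $Q$ and vanishes there exactly on the maximal chain. Add to
$\psi$ a small positive multiple of an affine function that is $0$ on $C$ and
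$1$ on the rest of the maximal chain. It remains non-negative on $Q$, and its
zero set there is now $C$.

Let $\bar c$ be the centre of $Q$, and let $\zeta'$ be the point of $Q$
congruent to $\zeta$ modulo $s$. The function
$\varphi(\zeta)=\lVert\zeta-\bar c\rVert^2-\lVert\zeta'-\bar c\rVert^2$ is zero
on $Q$ and positive elsewhere. For large $\Lambda$, therefore,
$\Lambda\varphi+\psi$ is non-negative on $\Gamma$ with zero set $C$. It differs
by an affine function from
$F_0(\zeta)=\Lambda\sum_j\zeta_j^2-(\sum_j\zeta_j)^2$. There are finitely many
chains, so one $\Lambda$ serves for all of them.
\end{proof}

A short chain has at most about $rs$ points. The next lemma shows that even a
very sparse random set can be divided into chains of nearly this average
length.

\begin{lemma}\label{lem:pack}
Suppose that $\delta r\geq\ell^5$, and place independent Poisson$(\delta)$
numbers of tokens at the points of $\Gamma$. The tokens can be partitioned into
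groups, each occupying distinct points that form a short chain, so that the
expected number of groups is at most $(1+O(1/\ell))\delta|\Gamma|/n$.
\end{lemma}

\begin{proof}
We construct the tokens together with a system of independent random walkers
that collect almost all of them. Put $T=\lfloor(1-1/\ell)rs\rfloor$ and
$\delta'=\delta/(1-1/\ell)^2$. Divide the levels into bands of $T$ consecutive
levels. By averaging over the offset of the bands, we may arrange that at most
$(V+T)^r/T$ integer points of $[-T,V)^r$ lie in the lowest level of a band.
Start an independent Poisson$(\delta')$ number of walkers at each such point.
Since $rT/V\leq1/n$, the expected number of walkers is at most
$(1+O(1/\ell))\delta|\Gamma|/n$.

The walkers cross their band one level at a time. Give each
$\zeta\in\mathbb Z^r$ an independent Poisson process $\Pi_\zeta$ of unit
intensity on $[0,\infty)^2$. For each change of level, run a clock $t$ from $0$
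to $\infty$. For $\zeta$ in the next level, let $Y_\zeta(t)$ be the number of
walkers still waiting at the $r$ lower neighbours of $\zeta$ just before time
$t$. At each $(t,v)\in\Pi_\zeta$ with $v<Y_\zeta(t)/r$, move one of these
walkers, chosen uniformly, to $\zeta$.

Under this rule each waiting walker moves to each upper neighbour at rate
$1/r$. The walkers are therefore independent, each takes uniformly random
directions, and the waiting times are independent exponential variables of
mean one. If $\zeta\in\Gamma$, every point of its band that lies below $\zeta$
belongs to $[-T,V)^r$. By translation invariance of the walk, when such a
$\zeta$ is not in the lowest level, $Y_\zeta(t)$ is Poisson with mean
$\delta'r\e^{-t}$.

For $\zeta\in\Gamma$ in a lowest level, give each walker starting there a token
independently with probability $\delta/\delta'$. For every other
$\zeta\in\Gamma$, let the tokens be the points of $\Pi_\zeta$ in
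\[
 \Omega=\{(t,v):t\leq\ln\ell,\ v\leq(1-1/\ell)\delta'\e^{-t}\}.
\]
This region has area $\delta$, so the tokens have the required joint
distribution. A token that triggers a move is given to the walker that moves.
For $(t,v)\in\Omega$, the mean of $Y_\zeta(t)$ is at least $\ell^4$, and $rv$
is at most $1-1/\ell$ times this mean. As $Y_\zeta(t)$ depends on $\Pi_\zeta$
only before time $t$, the expected number of uncollected tokens at $\zeta$ is
\[
 \int_\Omega\Pr\bigl(Y_\zeta(t)\leq rv\bigr)\,dt\,dv
 \leq\delta\e^{-\ell^2/2}.
\]

A walker uses each direction at most $(1-1/\ell)s$ times in expectation. The
probability that it uses some direction $s$ times or more is thus at most
$r\e^{-\ell^2/4}$, which is negligible. Put the tokens of such walkers, at most
$T$ each, and all uncollected tokens into groups of size one. The tokens of any
other walker, if it has any, form one group.
\end{proof}

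\subsection{The two constructions}

Both constructions use $X=\Gamma\times P$. We shall show that the expected cost
is at most
\begin{equation}\label{eq:chain-cost}
 (1+O(1/\ell))\,W|\Gamma|/n,
\end{equation}
with $h=\log_2(kn)-O(\log\ell)$. Since $|X|=LW|\Gamma|$, the rate is then
$(1-O(1/\ell))nL$, as Proposition~\ref{prop:schemes} requires.

\begin{proof}[Proof of Proposition~\ref{prop:schemes} for
$\ell^8\leq k\leq2^{n^{1/4}}$]
Put $h=\lfloor\log_2(kr/\ell^6)\rfloor$, and take
$\ell^4L^3\leq S<2\ell^4L^3$. Since $L=O(\ell+\log k)$, we have
$\ell^4L^2\leq B=O(k^{3/4})$, and we can choose $W$ with $k/4<W\leq k/2$. The
panel has dimension $O(\ell^4n^{3/4})$, so $X$ has dimension at most $n$.

Choose independent shuffles $\pi_\zeta$, for $\zeta\in\Gamma$, and put
\[
 F(\zeta,y,w)=\Lambda F_0(\zeta)+\pi_\zeta(y,w),\qquad
 J(\zeta,y,w)=W-1-\pi_\zeta(y,w).
\]
The depth and spread are $W-1$. Given $f$ and a mask, associate with a column
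$\pi_\zeta^{-1}(t)$ of colour $A$ the \emph{piece}
\[
 \{(\zeta,y,w):t+g_A(y,w)>\pi_\zeta(y,w)\}.
\]
It consists of the earlier columns of that panel and the points of column $t$
at which $g=1$. The indicators of all the pieces therefore sum to $J+g$.

Suppose that we select, for each point $\zeta$ of a short chain $C$, a column
$t_\zeta$ of the same colour $A$. By Lemma~\ref{lem:expose}, there is an affine
$\tau$ with $\tau(\zeta)=t_\zeta$ on $C$. The cap defined by
$\Lambda\lambda_C(\zeta)+\tau(\zeta)+g_A(y,w)$ is the disjoint union of the
selected pieces. There are finitely many possible selections and masks, so
$\Lambda$ can be fixed in advance.

Condition on the mask, and apply Lemma~\ref{lem:shuffle} independently in each
panel. Where the mask is exceptional, let the $N'_A$ be fresh Poisson
variables. In such panels, and in those where the coupling fails, use a
separate cap for each piece; the expected number of these caps is a negligible
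multiple of $W|\Gamma|$. In the other panels, the columns of colour $A$ may be
regarded as a subset of independent Poisson$(\delta)$ collections of tokens,
where $\delta r\geq Wr2^{-h}\geq\ell^6/4$. By Lemma~\ref{lem:pack}, they need
at most $(1+O(1/\ell))\delta|\Gamma|/n$ caps in expectation. Summing over the
$2^h$ colours gives \eqref{eq:chain-cost}.
\end{proof}

For smaller $k$ we use a scheme of depth zero. The independence supplied above
by shuffles now comes from random translations.

\begin{proof}[Proof of Proposition~\ref{prop:schemes} for $k<\ell^8$]
Put $h=\lfloor\log_2(r/\ell^5)\rfloor$, take $n/\ell^2\leq S<2n/\ell^2$, and
put $W=\ell B$. Then $X$ has dimension at most $n$, and
$B2^{-h}\geq\ell^7/L\geq\ell^5$. Choose independent uniform
$\sigma_\zeta\in\rng B$, and put
\[
 F(\zeta,y,w)=\Lambda F_0(\zeta)+(w-\sigma_\zeta)^2,\qquad J=0.
\]
Use the columns on which $w$ is constant. Column $w$ of the panel at $\zeta$
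has \emph{type} $(b,A)$ if $w-\sigma_\zeta=b$ and its colour is $A$. There are
fewer than $(W+B)2^h$ types.

Suppose that a column of type $(b,A)$ occurs at every point of a short chain
$C$. Choose an affine $\tau$ with $\tau(\zeta)=-b^2-2b\sigma_\zeta$ on $C$, and
put
\[
 \lambda=\Lambda\lambda_C(\zeta)+\tau(\zeta)+2bw+g_A(y,w).
\]
For $\zeta\notin C$ we have $\lambda<F$. For $\zeta\in C$ we have
$\lambda-F=g_A(y,w)-(w-\sigma_\zeta-b)^2$. This cap therefore consists exactly
of the points of those columns at which $g=1$.

In any one panel, up to $B$ consecutive columns have independent uniform
colours, since they use disjoint parts of the mask. Call the panel exceptional
if some colour occurs more than $(1+1/\ell)B2^{-h}$ times in some such run. By
Chernoff's bound and a union bound, each panel is exceptional with negligible
probability. Use a separate cap for each column of an exceptional panel.

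Now condition on the mask. A given type occurs at most once in each panel. In a
non-exceptional panel it occurs with probability at most $(1+1/\ell)2^{-h}$,
and these events are independent for different $\zeta$. They are dominated by
independent Poisson$(\delta)$ variables, where
$1-\e^{-\delta}=(1+1/\ell)2^{-h}$. Here $\delta r\geq\ell^5$ and
$\delta=(1+O(1/\ell))2^{-h}$. Applying Lemma~\ref{lem:pack} to each type and
summing gives \eqref{eq:chain-cost}.
\end{proof}

\section{Large $k$: hyperplanes and cancellation}
\label{sec:hyperplanes}

It remains to treat $\kappa=\log_2k$ in the range $n^{1/4}<\kappa\leq n$. A
column with about $\kappa$ rows would now use too many dimensions. Instead, a
block will consist of many short columns, and most of its information will be
carried by their positions. Put
\[
 a=\lfloor(1-40/\ell)\kappa\rfloor,\qquad c=\lceil30\kappa/\ell\rceil.
\]
In this section $s$ is the power of two with $n/(2\ell^3)<s\leq n/\ell^3$, and
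\[
 Z'=\{0,1\}^a\times[s]^r,\qquad Z=Z'\times\{0,1\}^c,
\]
where $[s]$ is regarded as a simplex and $r$ is maximal subject to
$\dim Z\leq n-2n/\ell$. Then $r=O(\ell^3)$, and
\begin{equation}\label{eq:size-Z}
 a+c\leq\log_2|Z|\leq(1-10/\ell)\kappa+O(\ell^4).
\end{equation}
Put $p=\dim Z'-\lceil n/\ell\rceil=(1-O(1/\ell))n$.

\subsection{Affine hulls of random points}

Call $Y\subseteq Z$ \emph{flat} if its affine hull contains no other point of
$Z$. In that case a generic affine function vanishing on $Y$ has zero set
exactly $Y$ in $Z$. The next lemma is an analogue, for our grid, of Odlyzko's
theorem on random $\pm1$ vectors \cite{Odlyzko88}.

\begin{lemma}\label{lem:flat}
A uniformly random $p$-subset of $Z$ is flat, except with negligible
probability.
\end{lemma}

\begin{proof}
It suffices to show that $p$ independent uniform points are distinct and form a
flat set, except with negligible probability.

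Consider an affine subspace of codimension $m$ in the affine hull of $Z'$, and
let $s_j\leq s$ be the sizes of the factors of $Z'$. Once the first $j-1$
coordinates of a point of the subspace are given, the $j$th is confined to an
affine subspace of some fixed codimension $m_j$, where $\sum_jm_j=m$. This
contains at most $s_j-m_j$ points of the $j$th simplex. Hence the subspace
contains a proportion at most $\prod_j(1-m_j/s_j)\leq\e^{-m/s}$ of $Z'$. It
follows that the projections $z'_1,\ldots,z'_p$ of our points to $Z'$ are
affinely independent, except with probability at most $p\e^{-\ell^2}$.

Fix such projections. A further point of $Z$ in the affine hull would project
to a point $z'=\sum_i\alpha_iz'_i$ of $Z'$ whose unique affine coefficients
have $m\geq2$ non-zero entries. For each of the last $c$ coordinates, the
independent uniform bits $\xi_i$ of our points would then satisfy
$\sum_i\alpha_i\xi_i\in\{0,1\}$. This has probability at most $3/4$, because
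two non-zero terms already produce at least three values. It also has
probability at most $2/\sqrt m$: by the Littlewood--Offord inequality of
Erd\H os \cite{Erdos45}, each value is taken with probability at most
$2^{-m}\binom m{\lfloor m/2\rfloor}\leq1/\sqrt m$.

The grid $Z'$ can be realised by $0/1$ vectors, and an affine space of
dimension $m-1$ contains at most $2^{m-1}$ such vectors. So at most $(2n)^m$
points $z'$ have exactly $m$ non-zero coefficients. Splitting at $m=n^{1/5}$
bounds the probability of a further point by
\[
 n(2n)^{n^{1/5}}(3/4)^c+2^\kappa\bigl(2n^{-1/10}\bigr)^c.
\]
The first term is negligible because $c\geq n^{1/4}/\ell$. The second is at
most $2^{\kappa-c(\ell/20-1)}\leq2^{-\kappa/4}$.
\end{proof}

\subsection{The construction}

\begin{proof}[Proof of Proposition~\ref{prop:schemes} for
$2^{n^{1/4}}<k\leq2^n$]
Let $d$ be the power of two with $\ell\leq a/d<2\ell$. Put
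$h=\lfloor a/d-7\log_2\ell\rfloor$ and take $\ell^4L^3\leq S<2\ell^4L^3$, so
that $\ell^4L^2\leq B=O(\ell^6)$. Put
\[
 W=2^hB,\qquad G=2^h\lceil(1+7/\ell)B\rceil,\qquad D=2^{\ell^2},\qquad
 M_0=\frac{DG|Z|}p.
\]
Then $W\leq G\leq2^{a/d}\leq n^4$. Our grid is
\[
 X=Z\times\{0,1\}^{\ell^2}\times[d]\times P,
\]
with $[d]$ a simplex. Since $d\leq n/\ell$, its dimension is at most $n$. Its
panels are indexed by triples $(z,b,i)$.

Independently for each panel, choose a shuffle $\pi$ and a uniform shift
$\sigma\in\rng G$, and define $F=(\pi+\sigma)\bmod G$ on that panel. Put
\[
 K_0=\lceil M_0/2+M_0/\ell\rceil,\qquad J=K_0+G-1-F.
\]
The spread is less than $G$. By \eqref{eq:size-Z} we have $DG|Z|\leq k$, so the
depth $K_0+G-1$ is at most $M_0\leq(k-1)/2$. We shall show that every $f$ has
expected cost at most $(1+O(1/\ell))M_0$. Since $|X|=D|Z|dLW$, the rate is then
\[
 (1-O(1/\ell))\,pdL=(1-O(\eta))\,n\log_2(kn)/\rho,
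\]
as required.

\medskip\noindent
\emph{Step 1: pieces.}
Fix $f$, choose a mask, and fix a list $A_1,\ldots,A_G$ in which every colour
appears $G/2^h$ times. Call a panel \emph{regular} if no colour occurs in more
than $G/2^h$ of its shuffled columns. By Lemma~\ref{lem:shuffle} and the
Chernoff bound for a Poisson variable of mean $(1+5/\ell)B$, each panel is
irregular with negligible probability.

In each panel choose a bijection $t:[G]\to\rng G$, without reference to the
shifts. In a regular panel, choose it so that the column $\pi^{-1}(t(j))$ has
colour $A_j$ whenever $t(j)<W$. For the panel $(z,b,i)$, put
$\tau_i(z,b,j)=(t(j)+\sigma)\bmod G$. The \emph{piece} indexed by $(z,b,j)$ is
\[
 \{(z,b,i,y,w):\tau_i(z,b,j)+g_{A_j}(y,w)>F(z,b,i,y,w)\}.
\]
As $j$ varies, $\tau_i(z,b,j)$ takes each value in $\rng G$ once. The
indicators of the $DG|Z|$ pieces therefore sum to $G-1-F+g$ on regular panels,
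and differ from this by at most one elsewhere.

\medskip\noindent
\emph{Step 2: groups.}
Fix $(b,j)$. Because of the shifts, the vectors
$\tau(z,b,j)\in\rng G^d$, for $z\in Z$, are independent and uniform. Sort $Z$
into classes according to this vector, order each class at random, and cut it
into groups of size $p$. Discard the remainders, which contain at most
$pG^d\leq p2^{-c}|Z|$ points in all. Given the class sizes, each group is a
uniformly random $p$-subset of $Z$. Discard the groups that are not flat; by
Lemma~\ref{lem:flat}, their expected proportion is negligible.

Let $Y$ be a remaining group, with common vector $\tau$. Choose an affine
function $\nu_Y$ on $Z$ with zero set $Y$. The cap defined by
\[
 (z,b',i,y,w)\longmapsto
 \Lambda^2\nu_Y(z)-\Lambda\dist(b',b)+\tau_i+g_{A_j}(y,w)
\]
is the disjoint union of the set where $\nu_Y(z)>0$ and the pieces $(z,b,j)$
with $z\in Y$. We remain free to replace $\nu_Y$ by $-\nu_Y$.

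\medskip\noindent
\emph{Step 3: orientations.}
We use the pigeonhole argument of Siegel's lemma. Consider the vectors
$\operatorname{sgn}\nu_Y\in\{-1,0,1\}^Z$, for the groups of all pairs $(b,j)$
together. Any $2n|Z|$ of them have $2^{2n|Z|}$ subfamilies, whose sums take at
most $(4n|Z|+1)^{|Z|}<2^{2n|Z|}$ values. Two subfamilies have the same sum, so
some non-empty subfamily has sum zero after suitable changes of sign. Remove
such subfamilies repeatedly, and discard the fewer than $2n|Z|$ groups left at
the end. With the chosen signs, the retained groups satisfy
\begin{equation}\label{eq:balance}
 \sum_Y\operatorname{sgn}\nu_Y(z)=0\qquad(z\in Z).
\end{equation}

Let $\Delta(z)$ be the number of pairs $(b,j)$ for which $z$ is in no retained
group, and put $\Delta=\sum_z\Delta(z)$. Since $2^{-c}$ and $1/D$ are
negligible, so is $\mathbb E\Delta/M_0$. There are $M=M_0-\Delta/p$ retained
groups, and $M-DG+\Delta(z)$ of them omit a given $z$. By \eqref{eq:balance},
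exactly half of these have $\nu_Y(z)>0$. Putting $c_0=\lceil(M-DG)/2\rceil$, we
find that the indicators of the $M$ caps sum to
\[
 c_0+\lfloor\Delta(z)/2\rfloor+G-1-F+g+\varepsilon,
\]
where the integer-valued function $\varepsilon$ accounts for the discarded
pieces and the irregular panels.

\medskip\noindent
\emph{Step 4: corrections.}
Put $E=\Delta+\sum_{x\in X}|\varepsilon(x)|$. A piece has at most $dLW$ points,
a panel has $LW$ points, and $|X|/M_0$ is polynomially bounded in $n$. Hence
$\mathbb EE/M_0$ is negligible, and so is $\Pr(E>M_0/\ell)$.

Suppose that $E\leq M_0/\ell$. Since $DG\leq M_0/\ell$, we have
$M_0/2-M_0/\ell\leq c_0\leq M_0/2$. For each $z$, add
$\lfloor\Delta(z)/2\rfloor$ copies of the complement of the set of points over
$z$. For each $x\in X$, add $|\varepsilon(x)|$ copies of $X\setminus\{x\}$ if
$\varepsilon(x)>0$, and of $\{x\}$ if $\varepsilon(x)<0$. These are at most $E$
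caps. The sum of indicators becomes $c_1+G-1-F+g$, for a constant $c_1$ with
$c_0\leq c_1\leq c_0+E\leq K_0$. Adding $K_0-c_1\leq2M_0/\ell+1$ copies of $X$
gives $J+g$, with $(1+O(1/\ell))M_0$ caps in total.

If $E>M_0/\ell$, write $J+g$ instead as the sum of $K_0$ copies of $X$ and at
most $G|X|$ singletons. This number is at most a polynomial in $n$ times $M_0$,
so it contributes a negligible multiple of $M_0$ to the expected cost. This
completes the proof of Proposition~\ref{prop:schemes}, and hence of
Theorem~\ref{thm:main}.
\end{proof}

\section{Open problems}
\label{sec:open}

\paragraph{The second-order term.}
For $k$ bounded by a polynomial in $n$, Theorem~\ref{thm:main} gives
$2^n/(n\cdot\kNN(f))=\log_2(kn)+O(\log\log n)$ for almost every $f$. We do not
know whether a term of order $\log\log n$ is actually present.

\paragraph{Restricted prototypes.}
Our constructions place no limit on the size or precision of the coordinates.
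It would be interesting to know how many bits per coordinate are needed to
attain $\Psi(n,k)$. For prototypes confined to the cube, the best constant in
an almost-all lower bound valid for every $k$, asked for in
\cite[Section~9]{Anthony26}, is not determined here.

\end{document}
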